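# Smale's invariants for analytic sections on Riemannian manifolds: Minimizing over the connection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for a section of a vector bundle requires a connection, and the covariant α-theory of Li and Wang admits any choice. We determine how much this freedom can gain. Consider an analytic section of a bundle of rank $m$ over a complete analytic Riemannian $m$-manifold. At a nondegenerate singular point, the infimum of Smale's γ over all analytic connections is shown to lie between $\Gamma/25$ and $5\Gamma/2$. Here Γ is the largest of the reciprocal distance to the other singular points, the reciprocal injectivity radius, and a growth rate of the covariant derivatives of the curvature. The curvature tensor at such a point satisfies the sharp inequality $\|R\|\le 24\gamma^2$. On the unit sphere of dimension $m\ge2$, equality is possible exactly when $m=2,4$ or $8$. As an application, the infimum of α at every nonsingular point is determined up to universal factors and shown to be at most $3-2\sqrt2$.

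*Keywords:* Newton's method; Riemannian manifold; Section; Connection; Smale's α-theory; Injectivity radius

## 1. Introduction

Many equations on a manifold take values in a vector space that moves with the unknown. Solving one means finding a singular point, that is, a zero, of a section of a vector bundle. To linearize the section one must choose a connection. The solutions do not depend on this choice, but Newton's method and its convergence criteria do.

For analytic mappings between Banach spaces, Smale [15] estimated the convergence of Newton's method from data at one point: the length β of the Newton step, the growth rate γ of the higher derivatives, and the product $\alpha=\beta\gamma$. The optimal criterion $\alpha\le3-2\sqrt2$ is due to Wang and Han [17]. A change of connection is meaningful even in this setting. Multiplying the equations by a variable invertible matrix, a simple form of nonlinear preconditioning, amounts to choosing another flat connection.

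On Riemannian manifolds, Dedieu, Priouret and Malajovich [7] obtained criteria for mappings and vector fields that involve the injectivity radius. Alvarez, Bolte and Munier [1] removed the geometric parameters. Li and Wang [13] then proved the criterion $\alpha\le3-2\sqrt2$ for sections and arbitrary connections; see [2,16,18] for later developments. In these convergence results the connection is given.

It was remarked in [7, Section 6] that γ depends on the metric and hence on the curvature. The closest quantitative results known to us are extrinsic. Bürgisser, Cucker and Lairez [5] bounded the local reach of a zero set in Euclidean space from below by $1/(14\gamma)$, and La Valle and Tonelli-Cueto [12] improved this to $1/(5\gamma)$.

This paper asks *how small γ and α can be made by choosing the connection*, a question that does not appear to have been considered. We show that, up to constants independent of the dimension, there are exactly three obstructions to a small γ at a nondegenerate singular point: other singular points, the injectivity radius, and the curvature with its derivatives. The first is classical. The other two show that the criterion of [13], although it mentions no geometric parameter, has both kinds built into γ. Conversely, every other feature of the section, such as large derivatives or nearby complex zeros, can be absorbed into one globally defined analytic connection.

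We also find some exact minimizers. On the spheres and hyperbolic spaces of dimensions 2, 4 and 8, connections of Hopf type attain the least possible γ. They beat every mapping, and every vector field with the Levi-Civita connection, by a factor of at least $\sqrt2$. On spheres of the remaining dimensions $m\ge3$, topology forces a gap.

Section 2 fixes the notation, and Section 3 develops a majorant calculus and constructs connections. The two main theorems are proved in Section 4. Section 5 treats the sharp curvature inequality and spaces of constant curvature, and Section 6 gives the applications to α.

## 2. Notions and preliminaries

Throughout, $M$ is a complete connected real analytic Riemannian manifold of dimension $m$, $E\to M$ is a real analytic vector bundle of rank $m$, and ξ is an analytic section. A *connection* D means an analytic linear connection on $E$, defined over all of $M$. It need not preserve a metric.

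We write ∇ for the Levi-Civita connection, $\mathbf B(p,r)$ for an open metric ball, and $\mathbf r_p$ for the injectivity radius at $p$. As in [13], $\mathcal D^k\xi$ is the $k$th covariant derivative formed with D and ∇. In $\mathcal D^k_{v_1,\dots,v_k}\xi$, the derivative in the direction $v_1$ is taken last. The curvature tensor is $R(u,v)=\nabla^2_{u,v}-\nabla^2_{v,u}$. The norm of a multilinear map is its supremum on tuples of unit vectors.

If $\mathrm D\xi(p)$ is invertible, Newton's method sends $p$ to $\exp_p(-\mathrm D\xi(p)^{-1}\xi(p))$, and we put

$$\beta_{\mathrm D}(\xi,p)=\|\mathrm D\xi(p)^{-1}\xi(p)\|,\qquad \gamma_{\mathrm D}(\xi,p)=\sup_{k\ge2}\Big\|\mathrm D\xi(p)^{-1}\frac{\mathcal D^k\xi(p)}{k!}\Big\|^{1/(k-1)},$$

and $\alpha_{\mathrm D}=\beta_{\mathrm D}\gamma_{\mathrm D}$. Otherwise all three are infinite. At a singular point $p^*$, the map $\mathrm D\xi(p^*)$ does not depend on D. If it is invertible, $p^*$ is called *nondegenerate*.

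**Definition 2.1.** Let $\gamma_*(\xi,p)=\inf_{\mathrm D}\gamma_{\mathrm D}(\xi,p)$ and $\alpha_*(\xi,p)=\inf_{\mathrm D}\alpha_{\mathrm D}(\xi,p)$. For a nondegenerate singular point $p^*$, let $\mathbf s\in(0,\infty]$ be its distance to the set of the other singular points. Define

$$\kappa(p)=\sup_{k\ge0}\Big(\frac{\|\nabla^kR(p)\|}{k!}\Big)^{1/(k+2)},\qquad \Gamma(\xi,p^*)=\max\Big\{\kappa(p^*),\frac1{\mathbf r_{p^*}},\frac1{\mathbf s}\Big\}.$$

When all lengths are multiplied by a constant, $\gamma_{\mathrm D}$ and Γ are divided by it.

Let $c$ be a unit-speed geodesic with $c(0)=p$ and $c'(0)=v$, and let $\mathcal P_t$ denote parallel transport along $c$ from $c(t)$ back to $p$. For an analytic tensor field $T$, possibly with values in $E$, the function $\mathcal P_tT(c(t))$ is analytic on $\mathbb R$. Hence

$$\mathcal P_tT(c(t))=\sum_{k\ge0}\frac{t^k}{k!}\nabla^k_{v,\dots,v}T(p)\tag{2.1}$$

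on the open interval of convergence. In particular, if $\xi(p)=0$ and $\gamma_{\mathrm D}(\xi,p)\le\gamma$, then

$$\|\mathrm D\xi(p)^{-1}\mathcal P_t\xi(c(t))-tv\|\le\frac{\gamma t^2}{1-\gamma t}<t\quad\text{for }0<t<\frac1{2\gamma}.\tag{2.2}$$

Put $\psi(u)=1-4u+2u^2$. The next proposition collects [13, Lemma 6.1 and Corollary 6.1], whose proofs need only upper bounds for the norms of the derivatives.

**Proposition 2.1.** *Let $0<\gamma<\infty$ and $\gamma_{\mathrm D}(\xi,p)\le\gamma$.*

(i) *If $q=c(t)$ and $0\le u=\gamma t<1-\sqrt2/2$, then $\mathrm D\xi(q)$ is invertible,*
$$\|\mathrm D\xi(q)^{-1}\mathcal P_t^{-1}\mathrm D\xi(p)\|\le\frac{(1-u)^2}{\psi(u)}\quad\text{and}\quad\gamma_{\mathrm D}(\xi,q)\le\frac{\gamma}{(1-u)\psi(u)}.$$

(ii) *If $\alpha=\beta_{\mathrm D}(\xi,p)\gamma\le3-2\sqrt2$, then Newton's method started at $p$ converges to a singular point $p^*$ with $\gamma\,d(p,p^*)\le u_1$. Here $u_1$ is the smaller root of $u(1-2u)=\alpha(1-u)$.*

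## 3. Auxiliary results

Fix $p\in M$, and let $x:\mathbf B(p,\mathbf r_p)\to\mathbb R^m$ be normal coordinates at $p$. We consider fields of multilinear maps between vector bundles, each bundle having a connection and a norm on its fiber at $p$. For such a field $T$, define the formal series

$$[T]=\sum_{k\ge0}\|\nabla^kT(p)\|\frac{t^k}{k!}.$$

For a map Φ analytic near $0\in\mathbb R^m$, let $[\Phi]_0$ be the same series formed with ordinary derivatives at 0. We write $G\ll H$ for coefficientwise inequality. For series with nonnegative coefficients, induction on the degree shows that

$$Y\ll G+HY\ \text{ and }\ H(0)=0\quad\Longrightarrow\quad Y\ll G/(1-H).\tag{3.1}$$

From now on, $f=[x]=t+\cdots$.

**Lemma 3.1.** *One has $[\nabla T]=[T]'$ and $[S+T]\ll[S]+[T]$. If $S\bullet T$ is obtained by inserting the value of $T$ into an argument of $S$, then $[S\bullet T]\ll[S][T]$. Moreover, $[\Phi\circ x]\ll[\Phi]_0(f)$.*

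**Proof.** The first two assertions are immediate. By Leibniz's rule, $\nabla^k(S\bullet T)$ consists of $\binom kj$ terms $\nabla^jS\bullet\nabla^{k-j}T$ for each $j$, with permuted arguments. This gives the third. The last follows by applying the third to each term $\Phi^{(j)}(0)(x,\dots,x)/j!$. □

If $C$ denotes the Christoffel symbols, then $\nabla dx=-C(x)(dx,dx)$, so $f''\ll[C]_0(f)f'^2$. Thus $f$ is dominated by the solution of an analytic differential equation and has a positive radius of convergence. Writing $R$ in coordinates, we also see that $\kappa(p)<\infty$.

The next lemma is used in both main theorems. It is a quantitative form of the classical argument that a proper homothety with a fixed point forces flatness (cf. [11, Chapter VI]). For a vector field $X$, let $\Lambda=\mathcal L_X\nabla$ be the Lie derivative of the connection. We need the standard identities [19]

$$\Lambda(u,v)=\nabla^2_{u,v}X+R(X,u)v,\qquad(\mathcal L_XR)(u,v)w=(\nabla_u\Lambda)(v,w)-(\nabla_v\Lambda)(u,w),\tag{3.2}$$

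and $\mathcal L_X\nabla T=\nabla\mathcal L_XT+\Lambda\cdot T$. Here $\Lambda\cdot T$ has one term $\pm\Lambda\bullet T$ or $\pm T\bullet\Lambda$ for each index of $T$.

**Lemma 3.2.** *Suppose that $X(p)=0$ and $\nabla X(p)=I$. Define $Q$ by $Q''=[\Lambda]$ and $Q(0)=Q'(0)=0$. Let $T$ be a tensor field with $n$ indices, at most one of them contravariant, and let $w$ be the number of covariant indices minus the number of contravariant ones. Then, for each $\lambda\in\mathbb R$,*

$$t[T]'+(w+\lambda)[T]\ll[\mathcal L_XT+\lambda T]+nQ'[T]+Q[T]'.\tag{3.3}$$

*This also holds for $\mathbb R^m$-valued functions, with $n=w=0$.*

**Proof.** The assumptions on $X$ give $(\mathcal L_X\nabla^kT)(p)=(k+w)\nabla^kT(p)$. Commuting $\mathcal L_X$ with each ∇, we obtain at $p$

$$(k+w+\lambda)\nabla^kT=\nabla^k(\mathcal L_XT+\lambda T)+\sum_{j=0}^{k-1}\nabla^{k-1-j}(\Lambda\cdot\nabla^jT).$$

By Leibniz's rule, the last sum has norm at most

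$$\sum_{i=0}^{k-1}\|\nabla^i\Lambda(p)\|\,\|\nabla^{k-1-i}T(p)\|\sum_{j=0}^{k-1}(n+j)\binom{k-1-j}{i}.$$

The inner sum equals $n\binom k{i+1}+\binom k{i+2}$. The whole expression is therefore $k!$ times the coefficient of $t^k$ in $nQ'[T]+Q[T]'$. □

**Lemma 3.3.** *If $t_0>0$ and $\kappa(p)t_0\le2/5$, then $f(t_0)\le5t_0/4$.*

**Proof.** Take $X=\sum x^i\partial_i$ and $U=\nabla X-I$. Differentiating $\nabla_XX=X$ gives $\nabla_XU+U=-U^2-R(\cdot,X)X$. Since $U$ commutes with $\nabla X$, we have $\mathcal L_XU=\nabla_XU$. Put $u=[U]$ and $Y=tu'+u$. Then $u(0)=0$ and $[X]=t+\int_0^tu$. By (3.2) and (3.3),

$$Y\ll u^2+[R][X]^2+2Q'u+Qu',\qquad Q''\ll u'+[R][X].\tag{3.4}$$

In particular $Y=O(t^2)$. Hence $u\ll Y/3$, $tu'\ll Y$ and $\int_0^tu\ll tY/9$. Set $B=t^2[R]$ and $V=1+Y/9$, so that $[X]\ll tV$. Integrating the second inequality in (3.4) gives

$$Q'\ll\tfrac13Y+\tfrac12BV,\qquad Q/t\ll\tfrac19Y+\tfrac16BV.\tag{3.5}$$

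The first then becomes

$$Y\ll\tfrac49Y^2+BV^2+\tfrac12BVY.$$

The coefficient of $t^k$ on the right involves only coefficients of $Y$ of degree less than $k$. Also $B(t_0)\le(2/5)^2/(1-2/5)=4/15$. If the partial sum of $Y(t_0)$ through degree $k-1$ is at most 1, the next partial sum is therefore at most

$$\tfrac49+\tfrac4{15}\big(\tfrac{100}{81}+\tfrac59\big)<1.$$

By induction $Y(t_0)\le1$, and (3.5) gives $Q(t_0)/t_0\le13/81<1/6$.

Finally $\mathcal L_Xx=x$, so (3.3) with $\lambda=-1$ yields $tf'-f\ll Qf'$. The series $Z=(tf'-f)/t$ satisfies $f'\ll1+2Z$ and $f\ll t(1+Z)$. Thus $Z\ll(Q/t)(1+2Z)$, and (3.1) gives $Z(t_0)\le1/4$. □

We turn to the construction of connections. The first step straightens the section on a ball.

**Lemma 3.4.** *Let $0<r\le\mathbf r_p$, possibly $r=\infty$, and let ξ be an analytic section over $\mathbf B(p,r)$.*

(i) *If $p$ is the only singular point in this ball and is nondegenerate, then ξ is represented by $x$ in some analytic frame over the ball.*

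(ii) *If the ball contains no singular point, then ξ is represented by $(1,0,\dots,0)$ in some analytic frame over it.*

**Proof.** Radial parallel transport for any connection gives an analytic frame. Let $g(x)$ represent ξ in it.

(i) We may assume $g'(0)=I$. Put $H(x)=\int_0^1g'(tx)\,dt$, so that $g=Hx$, and define

$$J=\frac{(\det H)\operatorname{adj}H+xg^{T}}{(\det H)^2+|g|^2},\qquad C=(g'-H)J.$$

The denominator never vanishes, and $Jg=x$. Hence $C$ is analytic, $C(0)=0$ and $Cg=g'x-g$. It follows that $y(t)=g(tx)/t$ solves

$$y'=t^{-1}C(tx)y,\qquad y(0)=x.$$

The coefficient of this linear equation is analytic in $(t,x)$. Its fundamental matrix at $t=1$ is an analytic invertible matrix $G(x)$ with $g(x)=G(x)x$. This is the required change of frame.

(ii) Assume $g(0)=(1,0,\dots,0)$, and argue in the same way with $C=(g'x)g^T/|g|^2$ and $y(t)=g(tx)$. □

The flat connection of such a frame need not extend to $M$. We approximate it on a complex ball of definite size, using Grauert's tubes [9] and Runge approximation.

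**Lemma 3.5.** *Let $0<r\le\mathbf r_p$ be finite, let $a=3r/5$, and fix an analytic frame of $E$ over $\mathbf B(p,r)$. For each $\varepsilon>0$ there is a connection whose connection form in this frame is $\Omega(x)(dx,\cdot)$, where Ω extends holomorphically to a neighborhood of $K=\{z\in\mathbb C^m:|z|\le a\}$ and $\|\Omega\|\le\varepsilon$ on $K$.*

**Proof.** We use the following facts [10, Theorems 5.2.10 and 5.6.2]. A complex manifold with a smooth strictly plurisubharmonic exhaustion φ is Stein. On it, a holomorphic section of a vector bundle defined near $\{\varphi\le c\}$ is a uniform limit on that set of global holomorphic sections.

*Step 1: a bump function.* Choose $\sqrt2a<r_0<r_1<r_2<r$. The function $\chi_0=(r_0-|x|)_+^2$ has the properties that $\chi_0-|x|^2$ is concave and $\chi_0+|x|^2\ge r_0^2/2>a^2$. Mollify $\chi_0$ and multiply it by a constant slightly below 1. This gives a smooth $\chi\ge0$, compactly supported in $\{|x|<r_1\}$, with

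$$\operatorname{Hess}\chi<2I,\qquad\chi\ge a^2-|x|^2.\tag{3.6}$$

Extend χ by zero to $M$.

*Step 2: a complex manifold containing $M$ and $K$.* By [9], $M$ is a closed totally real submanifold of an arbitrarily thin Stein complexification. Take one to which $E\otimes\mathbb C$ extends holomorphically, and let $\tau_0$ be a smooth plurisubharmonic exhaustion of it. Near $\overline{\mathbf B(p,r_2)}$, the frame extends holomorphically and $x$ extends to coordinates $z=x+iy$. Choose a Hermitian metric that is Euclidean in $z$ there.

Let ρ be the squared fiber norm on the normal bundle of $M$. We regard functions on $M$ as functions on this bundle. The normal exponential map identifies a tube $V=\{\rho<\sigma\}$, with σ positive and continuous on $M$, with a complex neighborhood of $M$. The part of the normal bundle over $\mathbf B(p,r_2)$ is $W=\{z\in\mathbb C^m:|x|<r_2\}$, and $\rho=|y|^2$ on it. Take σ so small that:

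- the extended coordinates and frame are defined on $V\cap W$, and the metric is Euclidean there;
- ρ is strictly plurisubharmonic near $\overline V$;
- $\tau_0$ varies by at most 1 on each fiber of $V$.

Then the open subset $V\cup W$ of the normal bundle is a complex manifold. The bundle $E\otimes\mathbb C$ extends to it and is trivialized over $W$ by the frame.

Since $\tau_0$ is bounded on $V\cap W$, composing it with a suitable unbounded convex nondecreasing function gives a smooth plurisubharmonic $\tau\ge0$ that vanishes on $V\cap W$. Extend τ by zero to $W$. Its sublevel sets lie over compact subsets of $M$.

*Step 3: an exhaustion.* By (3.6), $\rho-\chi$ is strictly plurisubharmonic on $V\cup W$, uniformly over compact subsets of $M$. Choose smooth functions $0<\eta_1<\sigma$ and $\eta_2\ge0$ on $M$, with $\eta_2$ vanishing exactly on $\overline{\mathbf B(p,r_1)}$. Take them so small in the fine $C^2$ topology that

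$$u=\rho-\chi-\eta_1\quad\text{and}\quad v=\rho-\chi+\eta_2$$

remain strictly plurisubharmonic. The set $\{u\le0\}$ lies in $V\cup W$, and its part over a compact set is compact. Hence $\varphi_0=\tau-1/u$ is a strictly plurisubharmonic exhaustion of $S=\{u<0\}$. By (3.6), $S\supset M\cup K$ and $v\le0$ on $K$.

Let $c=\max_K\varphi_0$. The function $v$ is bounded below, and it is positive on the compact set $\{\varphi_0\le c\}\setminus W$. For large μ, the strictly plurisubharmonic exhaustion $\varphi=\varphi_0+\mu v$ therefore satisfies $K\subset\{\varphi\le c\}\subset W$.

*Step 4: approximation.* Since $S$ is Stein, the extended bundle has a holomorphic connection by Cartan's Theorem B. Its connection form on $S\cap W$ is a holomorphic endomorphism-valued 1-form. Subtract from the connection a global such form that approximates it within ε on $K$. The new connection has a form $\widetilde\Omega$ of norm at most ε on $K$. Restrict this connection to $M$ and take its real part. The resulting form $\Omega(z)=\frac12\big(\widetilde\Omega(z)+\overline{\widetilde\Omega(\bar z)}\big)$ has the same bound. □

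**Proposition 3.1.** *In the setting of Lemma 3.5, let ξ be represented by $F\circ x$, and identify $E_p$ with $\mathbb R^m$ through the frame. For each $\varepsilon>0$ there is a connection such that*

$$\|\mathrm D\xi(p)-F'(0)\|\le\frac{\varepsilon}{a}|F(0)|\quad\text{and}\quad[\xi]\ll[F]_0(f)\,(1-f/a)^{-\varepsilon}.\tag{3.7}$$

**Proof.** Apply Lemma 3.5 with $\varepsilon/a$ in place of ε. The first estimate is immediate. The norm of a symmetric multilinear map on a Euclidean space is attained on the diagonal [3], so Cauchy's estimates give $[\Omega]_0\ll\varepsilon/(a-t)$. By Lemma 3.1, the connection form ω satisfies

$$[\omega]\ll\frac{\varepsilon f'}{a-f}=\frac{H'}{H},\qquad\text{where }H=(1-f/a)^{-\varepsilon}.$$

Let $T_k$ represent $\mathcal D^k\xi$ in the frame, and form $[T_k]$ with the trivial connection on $\mathbb R^m$. Since $T_{k+1}=\nabla T_k+\omega\bullet T_k$, we have $H[T_{k+1}]\ll(H[T_k])'$. Thus $H[T_k]\ll(H[T_0])^{(k)}$. Comparing constant terms gives $[\xi]\ll H[T_0]\ll H\,[F]_0(f)$. □

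## 4. Two-sided estimate for the infimum of γ

In this section $p^*$ is a nondegenerate singular point, and all series are formed at $p^*$.

**Theorem 4.1.** *For every connection, $\Gamma(\xi,p^*)\le25\,\gamma_{\mathrm D}(\xi,p^*)$.*

**Proof.** By scaling, it suffices to show that $\gamma_{\mathrm D}(\xi,p^*)\le1$ implies $\Gamma\le25$. Put $\theta=\mathrm D\xi$, and give $E_{p^*}$ the norm that makes $\theta(p^*)$ an isometry. Then $[\xi]\ll t+\phi$, where $\phi=t^2/(1-t)$.

Consider the Newton vector field $X=\theta^{-1}\xi$ near $p^*$, and let $U=\nabla X-I$. Differentiating $\theta X=\xi$ gives

$$\theta(Uv)=-\mathcal D^2_{v,X}\xi.\tag{4.1}$$

Hence $X(p^*)=0$, $U(p^*)=0$, and $[X]=t+e$ with $e'=[U]$. Differentiate (4.1) repeatedly, and isolate the term in which θ is not differentiated. This yields

$$e'\ll\phi'e'+\phi''(t+e).$$

After integration, $e\ll\phi'e+t\phi'-\phi$. By (3.1),

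$$e\ll\frac{t\phi'-\phi}{1-\phi'}=\frac{t^2}{\psi(t)}\ll\frac{t^2}{1-4t}=:\bar e.$$

The last step holds because the reciprocal roots of ψ are positive and sum to 4.

The pair symmetry of $R$ gives

$$\langle R(X,u)v,w\rangle=\langle R(v,w)X,u\rangle=\langle\nabla^2_{v,w}X-\nabla^2_{w,v}X,u\rangle.$$

Thus (3.2) implies $[\Lambda]\ll3[X]''$. Consequently $Q\ll3\bar e$ and $[\mathcal L_XR]\ll6\bar e'''$. Apply Lemma 3.2 to $R$, with $n=4$, $w=2$ and $\lambda=0$. Writing $A=[R]$ and using $\bar e\ll t\bar e'$, we get

$$tA'+2A\ll6\bar e'''+12\bar e'A+3\bar eA'\ll6\bar e'''+6\bar e'\,(tA'+2A).$$

By (3.1), $A\ll3\bar e'''/(1-6\bar e')$. At $t=1/25$,

$$6\bar e'=\tfrac32\big((1-4t)^{-2}-1\big)<0.63,\qquad\bar e'''=24(1-4t)^{-4}<49.$$

Therefore $A(1/25)<400$. It follows that $\|\nabla^kR(p^*)\|/k!\le400\cdot25^k\le25^{k+2}$, so $\kappa(p^*)\le25$.

By (2.2), no geodesic from $p^*$ meets a singular point after a length in $(0,1/2)$. Hence $\mathbf s\ge1/2$, and every geodesic loop at $p^*$ has length at least $1/2$.

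By (2.1), $\|R\|<400$ on $\mathbf B(p^*,1/25)$. Since $1/25<\pi/20$, Rauch's theorem excludes conjugate points along geodesics from $p^*$ of length less than $1/25$. Klingenberg's lemma [8, Chapter 13, Proposition 2.12] states that a nearest cut point of $p^*$ is either conjugate to $p^*$ along a minimizing geodesic or the midpoint of a geodesic loop of length $2\mathbf r_{p^*}$. Thus $\mathbf r_{p^*}\ge1/25$. □

**Theorem 4.2.** *One has*

$$\tfrac1{25}\,\Gamma(\xi,p^*)\le\gamma_*(\xi,p^*)\le\tfrac52\,\Gamma(\xi,p^*).$$

**Proof.** Only the upper bound remains. Let $0<r<1/\Gamma$ and $t_0=2r/5$. By Lemma 3.4(i), ξ is represented by $x$ in a frame over $\mathbf B(p^*,r)$. Take the connection of Proposition 3.1, with $F$ the identity and $\varepsilon=1/4$. Then $\mathrm D\xi(p^*)=I$.

Lemma 3.3 gives $f(t_0)\le5t_0/4=5a/6$, so

$$[\xi](t_0)\le\tfrac54\,6^{1/4}\,t_0<2t_0.$$

The linear term of $[\xi]$ is $t$. Hence $\|\mathcal D^k\xi(p^*)\|t_0^k/k!\le t_0$ for all $k\ge2$, that is, $\gamma_{\mathrm D}(\xi,p^*)\le5/(2r)$. Now let $r\to1/\Gamma$. □

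**Corollary 4.1.** *One has $\gamma_*(\xi,p^*)=0$ if and only if $M$ is isometric to $\mathbb R^m$ and $p^*$ is the only singular point. For $M=\mathbb R^m$, one has $1/(2\mathbf s)\le\gamma_*(\xi,p^*)\le5/(2\mathbf s)$.*

**Proof.** By (2.1), $\kappa(p^*)=0$ means that $M$ is flat. A complete flat manifold with $\mathbf r_{p^*}=\infty$ is Euclidean. Now apply Theorem 4.2 and (2.2). □

## 5. The sharp curvature inequality and spaces of constant curvature

For the curvature tensor itself, the best constant can be found.

**Theorem 5.1.** *At a nondegenerate singular point $p^*$, every connection satisfies*

$$\|R(p^*)\|\le24\,\gamma_{\mathrm D}(\xi,p^*)^2.$$

*If D is flat, or if $E=TM$ and $\mathrm D=\nabla$, then 24 can be replaced by 12.*

**Proof.** Let $\theta=\mathrm D\xi(p^*)$ and $T(u,v,w)=\theta^{-1}\mathcal D^3_{u,v,w}\xi(p^*)$, so that $\|T\|\le6\gamma_{\mathrm D}^2$. Let $R^{\mathrm D}$ be the curvature of D. Differentiating $\mathcal D^2_{u,v}\xi-\mathcal D^2_{v,u}\xi=R^{\mathrm D}(u,v)\xi$ at the singular point gives

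$$\theta^{-1}R^{\mathrm D}(u,v)\theta w=T(w,u,v)-T(w,v,u).\tag{5.1}$$

The Ricci identity for $\mathrm D\xi$ gives

$$\theta^{-1}R^{\mathrm D}(u,v)\theta w-R(u,v)w=T(u,v,w)-T(v,u,w).\tag{5.2}$$

Subtracting, we find $\|R\|\le4\|T\|$. If D is flat, (5.2) alone gives $\|R\|\le2\|T\|$.

If $R^{\mathrm D}=R$, then (5.1) bounds the spectral radius of $R(u,v)$ by $2\|T\|$ for unit vectors $u,v$. This operator is skew-symmetric, so its norm equals its spectral radius. □

The extremal sections below are half-spinor components of Killing spinors (cf. [4]). On the spheres, the bundles are the Hopf bundles. We give a direct construction.

**Proposition 5.1.** *Let $m\in\{2,4,8\}$, and let $M$ be the unit sphere $S^m$ or the hyperbolic space $H^m$ of curvature $-1$. There exist $E$, D and a section ξ with exactly one singular point $p^*$ such that $\gamma_{\mathrm D}(\xi,p^*)=1/\sqrt{24}$.*

**Proof.** Let $\mathbb A$ be the complex numbers, quaternions or octonions, of real dimension $m$, and let $L_a$ be left multiplication by $a\in\mathbb A$. Let $\epsilon=\pm1$ be the curvature of $M$. For $v=(s,a)\in\mathbb R\oplus\mathbb A$, put

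$$q(v)=s^2+\epsilon|a|^2,\qquad\hat v=\begin{pmatrix}s&\epsilon L_a^T\\L_a&-s\end{pmatrix}.$$

Then $\hat u\hat v+\hat v\hat u=2q(u,v)I$. Realize $M$ as the component of $\{q=1\}$ through $p^*=(1,0)$, with the metric $\epsilon q$. If $d$ denotes ordinary differentiation, then $d_uv-\nabla_uv=-q(u,v)p$ for tangent fields $u,v$.

On $M\times\mathbb A^2$ define $\mathrm D_v=d_v+\frac12c(v)$, where $c(v)=\hat p\hat v$. For tangent $v$, the matrices $\hat p$ and $\hat v$ anticommute. Therefore

$$\mathrm D_v\hat p=\hat v+\tfrac12(\hat p\hat v\hat p-\hat v)=0,\qquad(\mathrm D_uc)(v)=\hat u\hat v-q(u,v)I-\tfrac12(\hat u\hat v-\hat v\hat u)=0.$$

So D restricts to the rank-$m$ bundle $E_p=\ker(\hat p-I)$. For the constant section $e=(0,1)$ we obtain

$$\mathcal D^k_{v_1,\dots,v_k}e=2^{-k}c(v_k)\cdots c(v_1)e.$$

Let $\xi(p)=\frac12(I+\hat p)e$. For $p=(s,a)$ this equals $\frac12(\epsilon L_a^T1,\,1-s)$, which vanishes only at $p^*$.

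For a unit tangent vector $v$ at $p^*$, the map $c(v)$ is a Euclidean isometry exchanging the two summands of $\mathbb A^2$. On unit vectors, $\mathcal D^k\xi(p^*)$ is therefore zero for even $k$ and has length $2^{-k}$ for odd $k$. In particular $2\,\mathrm D\xi(p^*)$ is an isometry, and

$$\gamma_{\mathrm D}(\xi,p^*)=\sup_{k\ge3,\ k\text{ odd}}\tfrac12(k!)^{-1/(k-1)}=\frac1{2\sqrt6}.\qquad\square$$

Taking the product of the example on $S^2$ with the identity map of $\mathbb R^{m-2}$ shows that the constant 24 is sharp in every dimension $m\ge2$.

**Corollary 5.1.** *Let $M=H^m$ with $m\in\{2,4,8\}$. If ξ has exactly one singular point $p^*$, and it is nondegenerate, then $\gamma_*(\xi,p^*)=1/\sqrt{24}$, and the infimum is attained.*

**Proof.** Center the example of Proposition 5.1 at $p^*$. By Lemma 3.4(i) with $r=\infty$, the pair $(E,\xi)$ is isomorphic to it. Theorem 5.1 gives the lower bound. □

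To treat the other spheres we need a fact about power series.

**Lemma 5.1.** *Let $g(t)=1+\sum_{k\ge1}g_kt^k$ with $|g_k|\le1$. If $g(a)=g(-b)=0$ and $0<a\le b<1$, then $a+b\ge\sqrt{5/3}$.*

**Proof.** Since $1\le a/(1-a)$, we have $a\ge1/2$. The cubic term cancels in the identity $b^3g(a)+a^3g(-b)=0$. Estimating the other terms gives

$$a^3+b^3\le ab(b^2-a^2)+a^2b^2(a+b)+a^3b^3\Big(\frac a{1+a}+\frac b{1-b}\Big).$$

Put $\delta=b-a$, $\sigma=ab$ and $w=(1+a)(1-b)=1-\delta-\sigma$. After division by $a+b$, the inequality becomes

$$\delta^2\le(\sigma-w)\,\frac{\sigma(\sigma+w)}w.\tag{5.3}$$

Suppose that $(a+b)^2<5/3$. Then $\sigma<5/12-\delta^2/4$, so

$$\sigma-w=2\sigma+\delta-1<\delta^2-\tfrac32\big(\delta-\tfrac13\big)^2\le\delta^2.$$

Also $b<0.8$, whence $w>0.3>25/84>\sigma^2/(1-\sigma)$. The last factor in (5.3) thus lies in $(0,1)$, and the right side of (5.3) is less than $\delta^2$. This is a contradiction. □

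**Theorem 5.2.** *For $m\ge2$, let $c_m$ be the infimum of $\gamma_{\mathrm D}(\xi,p^*)$ over all analytic rank-$m$ bundles on the unit sphere $S^m$, all connections, all analytic sections, and all their nondegenerate singular points. If $m\in\{2,4,8\}$, then $c_m=1/\sqrt{24}$, and this value is attained. For every other $m$,*

$$c_m\ge\frac{\sqrt{10}}{\pi}\cdot\frac1{\sqrt{24}}>\frac1{\sqrt{24}}.$$

**Proof.** The first assertion follows from Theorem 5.1 and Proposition 5.1.

Let $m\notin\{2,4,8\}$. By the theorem of Bott and Milnor [6,14], the Stiefel–Whitney class $w_m$ of every real vector bundle on $S^m$ vanishes. If $p^*$ were the only singular point, then $w_m(E)$ would be nonzero. Hence there is another singular point, at a distance $\ell\in(0,\pi]$ from $p^*$. A unit-speed great circle $c$ with $c(0)=p^*$ passes through it at the times $\ell$ and $\ell-2\pi$.

Let $\gamma=\gamma_{\mathrm D}(\xi,p^*)$, which is positive by Theorem 5.1. Suppose that $2\pi\gamma<\sqrt{5/3}$, and put $a=\gamma\ell$ and $b=\gamma(2\pi-\ell)$. By (2.2), $a\ge1/2$, so $a\le b<1$. By (2.1), the function

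$$g(t)=\frac\gamma t\big\langle\mathrm D\xi(p^*)^{-1}\mathcal P_{t/\gamma}\xi(c(t/\gamma)),\,c'(0)\big\rangle$$

satisfies the hypotheses of Lemma 5.1. Since $a+b=2\pi\gamma$, this is a contradiction. Hence $\gamma^2\ge5/(12\pi^2)=10/(24\pi^2)$. □

## 6. Applications to Smale's α-theory

In this section $p$ is a point with $\xi(p)\ne0$. We first show that a suitable connection brings any such point at least arbitrarily close to passing the test $\alpha\le3-2\sqrt2$.

**Theorem 6.1.** *One has $\alpha_*(\xi,p)\le3-2\sqrt2$. If ξ has no singular point, then equality holds at every $p$, and the infimum is not attained.*

**Proof.** Fix $b>3-2\sqrt2$. We truncate the majorizing function of [17]. For large even $n$, the polynomial

$$h(t)=b-t+t^2+\cdots+t^n$$

is positive on $\mathbb R$. Indeed, on $[0,2/3]$ it converges uniformly to $b-t+t^2/(1-t)\ge b-(3-2\sqrt2)$. For $t\ge2/3$ we have $t^2+t^3>t$, and for $t\le0$ we have $t^2+\cdots+t^n\ge0$.

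Thus $F(x)=(h(x^1),x^2,\dots,x^m)$ has no zero, $F'(0)$ is orthogonal, and $[F]_0$ is the polynomial $P(t)=b+t+\cdots+t^n$.

Choose a finite $r\le\mathbf r_p$ such that $\mathbf B(p,r)$ contains no singular point. For $\lambda>0$, apply Lemma 3.4(ii) both to ξ and to $F(\lambda x)$. This gives a frame in which ξ is represented by $F(\lambda x)$. Take the connection of Proposition 3.1 with $\varepsilon=1$. As $\lambda\to\infty$, we have $\|\mathrm D\xi(p)^{-1}\|=(1+o(1))/\lambda$ and

$$[\xi](t/\lambda)\ll P\big(\lambda f(t/\lambda)\big)\big(1-f(t/\lambda)/a\big)^{-1}.$$

The right side tends to $P(t)$ uniformly on the closed complex unit disk. By Cauchy's estimates, $\|\mathcal D^k\xi(p)\|/k!\le(1+o(1))\lambda^k$ uniformly in $k\ge2$. Hence $\gamma_{\mathrm D}\le(1+o(1))\lambda$ and $\beta_{\mathrm D}\le(1+o(1))b/\lambda$. This proves $\alpha_*\le b$, and therefore the first assertion. The second follows from Proposition 2.1(ii). □

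Let $\alpha_0=(13-3\sqrt{17})/4$, the constant for approximate singular points in [13, Corollary 6.3].

**Proposition 6.1.** *If $\alpha_{\mathrm D}(\xi,p)\le\alpha_0$, then the limit $p^*$ of Newton's method is nondegenerate, and*

$$\Gamma(\xi,p^*)\le147\,\gamma_{\mathrm D}(\xi,p),\qquad d(p,p^*)\,\Gamma(\xi,p^*)\le204\,\alpha_{\mathrm D}(\xi,p).$$

**Proof.** Use Proposition 2.1 with $\gamma=\gamma_{\mathrm D}(\xi,p)$, or with an arbitrarily small γ if this number is zero. Since $\alpha\le\alpha_0$, we have $u_1\le(5-\sqrt{17})/4$. Hence $p^*$ is nondegenerate, and Theorem 4.1 gives

$$\Gamma(\xi,p^*)\le\frac{25\gamma}{(1-u_1)\psi(u_1)},\qquad d(p,p^*)\,\Gamma(\xi,p^*)\le\frac{25u_1}{(1-u_1)\psi(u_1)}=\frac{25\alpha}{(1-2u_1)\psi(u_1)}.$$

In this range $(1-u_1)\psi(u_1)>0.171$ and $(1-2u_1)\psi(u_1)>0.123$. □

**Theorem 6.2.** *Let Δ be the infimum of $d(p,p^*)\,\Gamma(\xi,p^*)$ over the nondegenerate singular points $p^*$, with $\Delta=\infty$ if there are none. Then*

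$$\min\{\alpha_0,\ \Delta/204\}\le\alpha_*(\xi,p)\le\min\{3-2\sqrt2,\ 6\Delta\}.$$

**Proof.** The lower bound follows from Proposition 6.1. By Theorem 6.1, it suffices to prove the upper bound when $\Delta<0.03$.

Let $\Delta<\Delta'<0.03$. Theorem 4.2 provides $p^*$, D and a positive $\gamma\ge\gamma_{\mathrm D}(\xi,p^*)$ such that $u=\gamma\,d(p,p^*)\le5\Delta'/2$. Along a minimizing geodesic from $p^*$ to $p$, of length $t$, (2.2) gives

$$\|\mathrm D\xi(p^*)^{-1}\mathcal P_t\xi(p)\|\le\frac t{1-u}.$$

Proposition 2.1(i), applied at $p^*$, now yields $\alpha_{\mathrm D}(\xi,p)\le u/\psi(u)^2$. Since $\psi(u)>0.7$, this is at most $6\Delta'$. Let $\Delta'\to\Delta$. □

## 7. Concluding remark

Once the connection is free, the best values of γ and α are determined, up to universal factors, by the metric, the set of singular points, and which of these points are nondegenerate. The connection in Theorem 4.2 is built from knowledge of the singular point. The upper bounds therefore measure the most that a change of connection can gain, and they do not supply an algorithm. The lower bounds apply to every analytic connection, however it is computed. We do not claim that the constants $1/25$ and $5/2$ are optimal, and we have not determined $c_m$ for $m\notin\{2,4,8\}$.
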